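# The Price of Not Knowing the Stragglers in Compressed Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** COCO-EF, a method of Li, Xiao and Skoglund, combines gradient coding with biased compression and error feedback. Its server adds the messages it receives. This leaves a variance proportional to $p/((1-p)d)$ for data stored on $d$ devices that straggle with probability $p$. Without compression, a better decoder reduces this to $p^d/(1-p^d)$. We ask whether the gain survives compression, measuring a scheme by the error it accumulates on a worst-case bounded stream of gradients. Let the dimension $D$ grow with the rest of the system fixed. We prove that no data allocation, encoder or decoder improves on the constant of COCO-EF in either of two settings:

1. Gradients carry independent Gaussian noise of any fixed positive level, messages have $o(D)$ bits, the server's feedback rate vanishes, and memory is unlimited.
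2. Gradients are exact, the server sends no feedback, and the message length $B$ and device memory $Q$, in bits, satisfy $B(Q+D)\log D=o(D^2)$.

One acknowledgment bit per device and iteration removes the obstruction. With exact gradients and a fractional repetition allocation, it attains the optimal constant $p^d/(1-p^d)$ using $O(\log D)$-bit messages. The lower bounds concern gradient aggregation rather than the complexity of optimization.

## I. Introduction

In distributed learning (DL), a server trains a model from gradients that many devices compute on their own portions of the data. Two obstacles limit how accurately it can collect these gradients.

The first is the presence of **stragglers**, devices that do not respond in time. Gradient coding stores each data subset on several devices [2]. Suppose that each subset has $d$ copies and that devices straggle independently with probability $p$. Adding the responses with fixed weights gives an error of order $p/((1-p)d)$ [3]. Weights that depend on who responded give an error of order $p^d$ [4], [5].

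The second is the **communication bottleneck**. Error feedback lets a device send very short messages by carrying the unsent part of its gradients forward [6], [7]. The server then learns the running sum of that device's gradients, up to a bounded residual.

COCO-EF [1] combines error feedback with fixed weights, and its convergence bound inherits the $1/d$ term. One would like to replace the weights by the better ones. However, the better weight of a gradient depends on who else responded in the same iteration, and error feedback has mixed many iterations together before the server sees them. It is not clear whether another encoder could avoid this conflict.

In this work, we show that under strong compression it cannot, provided that gradients are noisy or memory is limited. The devices must be told something about the other stragglers, and one bit per iteration suffices. Our results relate to earlier work as follows.

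- Glasgow and Wootters [5] prove the lower bound $p/((1-p)d)$ for one iteration of a linear code with fixed decoding weights. When the weights are unrestricted, their bound is $p^d/(1-p^d)$. In our two settings we obtain the larger constant for nonlinear encoders with memory and arbitrary decoders that know every straggler.
- Shortened gradient codes are studied in [8]–[11]. The lower bounds in [8], [9] concern linear codes and worst-case stragglers in one iteration. Such bounds do not control error feedback, whose errors cancel across iterations.
- We use the van Trees method [12], which was applied to communication constraints in [13]. The obstruction is related to lower bounds for Gap-Hamming, distinct elements and correlation estimation [14]–[16]. Tracking the conditional variance of a sum appears in [17], [18]. Reusing a few messages to answer many queries is the simultaneous-message argument of [19].

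Our contributions are as follows.

- For noisy gradients and unlimited memory, we prove an explicit lower bound in terms of the uplink and feedback rates (Theorem 1). It matches COCO-EF, including the constant, as both rates vanish and $D$ grows.
- For exact gradients and no feedback, we prove the same limiting constant when $B(Q+D)\log D=o(D^2)$ (Theorem 2).
- We show that selective acknowledgment recovers the error of [4] with very short messages, and we give its convergence guarantee (Proposition 1 and Corollary 3).

Section II sets up the problem and Section III describes the schemes. Section IV states the results, Section V evaluates them, and Section VI concludes. The proofs are in the appendices.

## II. Problem Model

There are $N$ devices and $M$ data subsets. Subset $k$ is stored on a set $\mathcal N_k$ of $d_k\ge1$ devices, and device $i$ stores the subsets in $\mathcal S_i$. The indicator $I_i^t$ is $0$ if device $i$ straggles in iteration $t$ and is $1$ otherwise. As in [1], the indicators are independent with $\Pr(I_i^t=0)=p\in(0,1)$. We write $q=1-p$, $I^t=(I_i^t)_i$ and $I_i=(I_i^t)_t$.

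A *stream* is a random family of subset gradients $x_k^t\in\mathbb R^D$, $1\le t\le T$, independent of all other randomness. It is *admissible* if, for all $k$ and $t$,

$$\|x_k^t\|\le\beta\ \text{ almost surely},\qquad \mathbb E\Big\|\sum_k x_k^t\Big\|^2\le M\beta^2. \tag{1}$$

This describes training near a stationary point, where the average gradient is small compared with the heterogeneity $\beta$. A non-straggler $i$ observes

$$y_{i,k}^t=x_k^t+\frac{\sigma}{\sqrt D}\,w_{i,k}^t,\qquad k\in\mathcal S_i,$$

where the $w_{i,k}^t$ are independent standard Gaussian vectors. Exact gradients, as in [1], correspond to $\sigma=0$. A straggler observes and sends nothing.

In a *scheme*, all parties share an independent random seed $R$. Each non-straggler sends a message, which may be any function of $R$ and of its own indicators, observations and feedback so far. The server sees all messages and all indicators. At the end of each iteration it may send each device a feedback word computed from what it has seen. Finally, it outputs an estimate $\hat G_T$ of $G_T=\sum_{t,k}x_k^t$. The scheme may depend on $T$, and its error is

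$$\mathcal E_T=\frac1T\sup_{\text{admissible streams}}\mathbb E\|\hat G_T-G_T\|^2 .$$

A gradient method with learning rate $\gamma$ moves the model by $-\gamma\hat G_T$, so this is the error that builds up in the model. The model broadcast serves only to produce the stream, and anything else the server tells a device counts as feedback. Our benchmark is

$$V_\sigma=\frac{p\beta^2+\sigma^2}{1-p}\sum_{k=1}^M\frac1{d_k}. \tag{2}$$

## III. COCO-EF with Selective Acknowledgment

Let $\mathcal C$ be a compression function with $\mathbb E\|\mathcal C(x)-x\|^2\le\delta\|x\|^2$ for some $\delta<1$. In COCO-EF, written with unit learning rate, a non-straggler forms

$$g_i^t=\sum_{k\in\mathcal S_i}\frac{y_{i,k}^t}{qd_k}.$$

It sends $\mathcal C(g_i^t+e_i^t)$ and sets

$$e_i^{t+1}=g_i^t+e_i^t-\mathcal C(g_i^t+e_i^t),\qquad e_i^1=0. \tag{3}$$

Stragglers keep their error vectors, and the server adds all messages. The allocation is either pairwise balanced, meaning $|\mathcal N_k\cap\mathcal N_l|=d_kd_l/N$ for $k\ne l$, or drawn uniformly and independently for each subset.

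The following variant uses the fractional repetition code of [2] and the decoder of [4]. It requires that $d_k=d$ for all $k$ and that $N/d$ and $\ell=Md/N$ be integers.

**Algorithm 1 (selective acknowledgment).** Divide the devices into groups of size $d$. Divide the subsets uniformly at random into batches of size $\ell$, and give each group one batch. In iteration $t$:

1. Each non-straggler forms $g_i^t=(1-p^d)^{-1}\sum_{k\in\mathcal S_i}y_{i,k}^t$ and sends $\mathcal C(g_i^t+e_i^t)$.
2. In each group with a responder, the server acknowledges one responder, chosen uniformly. It adds only the acknowledged messages.
3. Acknowledged devices apply (3). All others keep their error vectors.

## IV. Performance Analysis

We use three resource constraints. Each result says which ones it needs.

**Assumption 1 (uplink).** Messages are words of a fixed prefix-free code. Each has expected length at most $B\ge1$ bits, for every admissible stream, allocation and straggler pattern. We put $b=B/D$.

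**Assumption 2 (feedback).** The whole sequence of feedback words sent to a device takes at most $2^{\rho T}$ values. COCO-EF has $\rho=0$, and Algorithm 1 has $\rho=1$.

**Assumption 3 (memory).** Apart from $R$ and the iteration number, a device retains at most $Q$ bits between iterations. We put $s=1+Q/D$.

We first record what the two schemes achieve. Constants in $O(\cdot)$ may depend on $N,M,p$ and $\sigma/\beta$.

**Proposition 1.** *For every $\delta<1$, COCO-EF satisfies $\limsup_T\mathcal E_T\le V_\sigma$, and Algorithm 1 satisfies*

$$\limsup_T\mathcal E_T\le M\,\frac{p^d\beta^2+\sigma^2}{1-p^d}.$$

*With Top-1 sparsification in fixed-point arithmetic, both bounds hold up to an additive $N\beta^2/(4D)$ with $B=O(\log D)$. If $\sigma=0$, one can also take $Q=O(D\log D)$.*

*Proof.* See Appendix A.

The lower bounds use two lemmas. The first limits the benefit of feedback.

**Lemma 1.** *Let the random vector $v$ satisfy $\mathbb Ee^{\langle a,v\rangle}\le e^{\varsigma^2\|a\|^2/2}$ for all $a$. Let $P$ be a random matrix, possibly dependent on $v$, with values in a fixed set of $K$ symmetric matrices satisfying $0\preceq P\preceq\mathrm{Id}$. Then*

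$$\mathbb E\,v^\top Pv\le\varsigma^2(2\,\mathbb E\operatorname{tr}P+4\ln K).$$

*Proof.* See Appendix B.

The second says that short messages reveal little about a sum whose weights depend jointly on several devices' indicators. Entropies are in nats.

**Lemma 2.** *Let $h\ge1$, let $r\ge N$ be prime, put $n=r^{h+1}$, and let $\tau\ge n\ln n$. Suppose the following.*

- *Given a random variable $W$, the variables $Y_{k,j}^t$ ($k\le M$, $j\le D$, $t\le\tau$) are independent, centered, and confined to intervals of length $2$. The indicators $I=(I_i^t)_{i,\,t\le\tau}$ are independent of $(W,Y)$.*
- *$O_0$ is a function of $(W,Y)$ with entropy at most $H_0$. For $1\le i\le N$, $O_i$ is a function of $(W,Y,I_i)$ with entropy at most $H$ for each value of $I_i$.*
- *The functions $\chi_k:\{0,1\}^N\to\mathbb R$ satisfy $\sum_k\chi_k^2\le K$. Each $\chi_k(I^t)$ has mean zero given any $h$ or fewer of the indicators.*

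*Then the vector with coordinates $Z_j=\sum_{k,t}\chi_k(I^t)Y_{k,j}^t$ satisfies*

$$\mathbb E\big\|\mathbb E[Z\mid W,I,O_0,\dots,O_N]\big\|^2\le\frac{6K\tau\,(rNH+H_0)}{n}.$$

*Proof.* See Appendix C.

We now state the main results. The hard streams do not depend on the allocation, so both theorems also cover random allocations, by conditioning.

**Theorem 1 (noisy gradients, unlimited memory).** *Let $\sigma>0$ and $\kappa=(1+D^{-1/2})^6$. For every allocation, every scheme satisfying Assumptions 1 and 2 obeys the following bounds.*

*(a) If $\rho=0$, then*

$$\liminf_T\mathcal E_T\ge\frac{V_\sigma^2}{\kappa\,\big(V_\sigma+(2\ln2)\,pM\beta^4b/\sigma^2\big)}.$$

*(b) For every $\rho$,*

$$\liminf_T\mathcal E_T\ge\frac{V_\sigma^2}{\kappa\,(\sqrt{V_\sigma}+\sqrt\Delta)^2},\qquad \Delta=\frac{M\beta^4}{q^2\sigma^2}\big(\sqrt{Mb}+\rho\big).$$

*Proof.* See Appendix D.

For exact gradients, define $\Psi_h(d)=\sum_{m=1}^h\binom dm(q/p)^m$. Note that $\beta^2\sum_k1/\Psi_1(d_k)=V_0$.

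**Theorem 2 (exact gradients).** *Let $\sigma=0$ and fix any allocation.*

*(a) For each $h\ge1$ there is a constant $C=C(N,M,p,h)$ with the following property. Every scheme without feedback that satisfies Assumptions 1 and 3 obeys, for every prime $r\ge N$,*

$$\liminf_T\mathcal E_T\ge\Big(1-C\sqrt{b\,r\ln r+s/r^h}\Big)\sum_k\frac{\beta^2}{\Psi_h(d_k)}.$$

*If $D\to\infty$ and $b\,s^{1/h}\ln D\to0$, then $r$ can be chosen so that the factor in parentheses tends to $1$.*

*(b) Every scheme, whatever its resources, obeys $\liminf_T\mathcal E_T\ge\beta^2\sum_kp^{d_k}/(1-p^{d_k})$.*

*Proof.* See Appendix E.

Part (b) is the analogue for streams of the $p^d$ bound in [5]. Combining the theorems with Proposition 1 gives exact constants.

**Corollary 1.** *Fix $N,M,p,\beta,\sigma$ and the $d_k$. Let $V^*(D)$ be the infimum of $\limsup_T\mathcal E_T$ over all allocations and all schemes within the budgets. Suppose that $B\ge C_0\log D$ and, if memory is limited, $Q\ge C_0D\log D$, for a large enough constant $C_0$. As $D\to\infty$:*

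1. *If $\sigma>0$, memory is unlimited, $B=o(D)$ and $\rho\to0$, then $V^*(D)\to V_\sigma$.*
2. *If $\sigma=0$, $\rho=0$ and $BQ\log D=o(D^2)$, then $V^*(D)\to V_0$.*
3. *If $\sigma=0$, $\rho\ge1$ and the requirements of Algorithm 1 hold, then $V^*(D)\to M\beta^2p^d/(1-p^d)$.*

*COCO-EF attains the first two limits, and Algorithm 1 attains the third.*

The straggler term in [1, Theorem 1] is proportional to $p\beta^2\vartheta/(1-p)$, where $\vartheta=\sum_k(1/d_k-1/N)$. With noisy gradients, this quantity appears in the lower bound even if the global gradient never changes.

**Corollary 2.** *Let $\sigma>0$, let $d_k=d$, and let every device store $Md/N$ subsets. There is a stream whose global gradient $\sum_kx_k^t$ is constant in $t$ and has arbitrarily small norm, and which satisfies*

$$\|x_k^t\|\le2\beta,\qquad \mathbb E\Big\|x_k^t-\frac1M\sum_lx_l^t\Big\|^2\le\beta^2 .$$

*For every scheme that meets the uplink and feedback budgets on this stream, $T^{-1}\mathbb E\|\hat G_T-G_T\|^2$ obeys the bounds of Theorem 1 with $V_\sigma$ replaced by $(p\beta^2\vartheta+\sigma^2M/d)/(1-p)$.*

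*Proof.* See the end of Appendix D.

The gain from acknowledgments carries over to training. Run Algorithm 1 with $x_k^t=\nabla f_k(\theta^t)$ and $\sigma=0$. Replace $g_i^t$ by $\gamma g_i^t$ in the messages and in (3), and subtract the acknowledged messages from $\theta^t$.

**Corollary 3.** *Let $F=\sum_kf_k$ be $L$-smooth and bounded below by $F^*$, and let $\|\nabla f_k-\nabla F/M\|\le\beta$ everywhere. For every $\delta<1$, $\phi>0$ and $\gamma=\phi/\sqrt T$, as $T\to\infty$ with all else fixed,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta^t)\|^2\le\frac1{\sqrt T}\Big(\frac{2(F(\theta^1)-F^*)}{\phi}+\frac{\phi LM\ell\beta^2p^d}{1-p^d}\Big)+O\Big(\frac1T\Big).$$

*Proof.* See Appendix F.

We make the following observations.

- Let $\sigma=0$ and $Q=O(D\log D)$, which is enough for one error vector. Without feedback, messages of any length $o(D/\log^2D)$ are asymptotically no better than Top-1 messages. One feedback bit instead changes the dependence on $d$ from $1/d$ to exponential.
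- More memory has limited value. For fixed $h$, $1/\Psi_h(d)$ has order $d^{-h}$. Thus $s=o((b\ln D)^{-h})$ still forces polynomial decay in $d$.
- Corollary 3 needs neither the condition $\delta<1/2$ nor the compression-discrepancy assumption of [1]. We do not claim that its rate in $T$ is optimal.
- The lower bounds apply to schemes that must aggregate a stream they do not control. They do not constrain optimizers that hold the model fixed for several rounds [20] or exploit the smoothness of each $f_k$ [21].

## V. Numerical Results

We evaluate the bounds at $N=M=100$, $d=5$ and $p=0.2$, as in the first experiment of [1]. We take $D=10^8$, $B=10^4$ and $\sigma=\beta/10$. The entries come from the formulas above, without simulation.

| Scheme | Long-run error divided by $M\beta^2$ |
|---|---|
| COCO-EF | at most $0.0526$ |
| Any scheme without feedback, with unlimited memory | at least $0.0498$ |
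| Algorithm 1 | at most $0.0104$ |

For $\sigma=0$, the normalized limits in Corollary 1 are $0.05$ without feedback and about $0.00032$ with it. Our constant in Theorem 2(a) can be exponential in $d$, so this second comparison is only asymptotic in $D$.

## VI. Conclusions

For strongly compressed aggregation without straggler feedback, the constant of COCO-EF is optimal when gradients are noisy or device memory is limited. With exact gradients, one acknowledgment bit per device recovers the optimal uncompressed constant. We have not determined the constant for exact gradients with unlimited memory and no feedback. We conjecture that it is still $V_0$ as $B/D\to0$.

## Appendix A: Proof of Proposition 1

Let $J_i^t$ indicate that the server adds the message of device $i$ in iteration $t$. Telescoping (3) gives

$$\hat G_T=\sum_{t,i}J_i^tg_i^t-\sum_ie_i^{T+1}.$$

Condition on the allocation and on all $I_i^t$ and $J_i^t$. The root-mean-square norm of each $g_i^t$ is at most $\bar g=M(\beta+\sigma)/q$. By induction, those of $e_i^t$ and $g_i^t+e_i^t$ are at most $\bar g/(1-\sqrt\delta)$. The error vectors therefore do not affect $\limsup\mathcal E_T$.

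Given the stream and the allocation, the vectors $\sum_iJ_i^tg_i^t-\sum_kx_k^t$ are centered and independent over $t$. It remains to bound their second moments.

For COCO-EF, $\mathbb E|\mathcal N_k\cap\mathcal N_l|=d_kd_l/N$ for $k\neq l$. By (1), the second moment is

$$\frac pq\,\mathbb E\Big[\sum_k\Big(\frac1{d_k}-\frac1N\Big)\|x_k^t\|^2+\frac1N\Big\|\sum_kx_k^t\Big\|^2\Big]+\sum_k\frac{\sigma^2}{qd_k}\le V_\sigma .$$

For Algorithm 1, let $c\in[0,1]$ be the probability that two given subsets share a batch. The second moment is

$$\frac{p^d}{1-p^d}\,\mathbb E\Big[(1-c)\sum_k\|x_k^t\|^2+c\Big\|\sum_kx_k^t\Big\|^2\Big]+\frac{M\sigma^2}{1-p^d},$$

and the expectation is at most $M\beta^2$.

For the fixed-point version, round each coordinate of $g_i^t$ to a neighboring point of $(\beta/D)\mathbb Z$, independently and without bias. This adds at most $N\beta^2/(4D)$ to the second moments and at most $\beta$ to $\bar g$.

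Top-1 keeps a coordinate of largest magnitude. It preserves the grid and has $\delta=1-1/D$, so $1/(1-\sqrt\delta)\le2D$. A message is thus an index together with an integer of root-mean-square size $O(D^2)$. The Elias code gives expected length $O(\log D)$. If $\sigma=0$, the norm bounds hold surely, so $e_i^t$ fits in $O(D\log D)$ bits. ∎

## Appendix B: Proof of Lemma 1

For a fixed $P$ and an independent standard Gaussian vector $g$,

$$\mathbb E\,e^{v^\top Pv/(4\varsigma^2)}=\mathbb E\,e^{\langle P^{1/2}g,\,v\rangle/(\sqrt2\varsigma)}\le\mathbb E\,e^{g^\top Pg/4}=\det(\mathrm{Id}-P/2)^{-1/2}\le e^{\operatorname{tr}P/2}.$$

For random $P$, summing over its $K$ values gives

$$\mathbb E\exp\Big(\frac{v^\top Pv}{4\varsigma^2}-\frac{\operatorname{tr}P}2\Big)\le K.$$

Jensen's inequality finishes the proof. ∎

## Appendix C: Proof of Lemma 2

We use two standard facts. First, let $\mathsf P$ be a standard Gaussian law or a product of centered laws on intervals of length $2$. If a law $\mathsf P'$ has mean $\xi$, then

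$$\|\xi\|^2\le2\,\mathrm{KL}(\mathsf P'\|\mathsf P). \tag{4}$$

This is the Donsker–Varadhan inequality for the function $\langle\xi,\cdot\rangle$.

Second, independent positive semidefinite $n\times n$ matrices $A_t$ of norm at most $\lambda$ satisfy [22, Theorem 5.1.1]

$$\mathbb E\Big\|\sum_tA_t\Big\|\le(e-1)\Big\|\sum_t\mathbb EA_t\Big\|+\lambda\ln n. \tag{5}$$

Identify the devices with distinct elements of $\mathbb F_r$. For each device $i$, draw independent copies $I_{i,a}$, $a\in\mathbb F_r$, of its indicator sequence. Compute the corresponding outputs $O_{i,a}$, all from the same $(W,Y)$.

Each of the $n$ polynomials $f$ of degree at most $h$ selects a pattern $I^{(f)}=(I_{i,f(i)})_i$. With its outputs and its vector $Z^{(f)}$, this pattern is a copy of the original experiment.

Let $U$ be the $M\tau\times n$ matrix with entries $\chi_k(I^{(f),t})$. Let $U_t$ consist of its $M$ rows for iteration $t$. Distinct polynomials agree on at most $h$ devices. Given the indicators that two patterns share, their entries in a row are independent and centered. Hence $\mathbb EU_t^\top U_t$ is diagonal, with entries at most $K$. Also $\|U_t^\top U_t\|\le nK$. By (5),

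$$\mathbb E\|U\|^2\le(e-1)K\tau+Kn\ln n\le3K\tau .$$

Let $\Xi\in\mathbb R^{M\tau\times D}$ be the conditional mean of $Y$ given $W$, all $I_{i,a}$, all $O_{i,a}$ and $O_0$. For each value of the indicators, these outputs have total entropy at most $rNH+H_0$. Their mutual information with $Y$ given $W$ is no larger. By (4),

$$\mathbb E\big[\|\Xi\|_F^2\mid(I_{i,a})\big]\le2(rNH+H_0).$$

Given the same information, the conditional mean of $Z^{(f)}$ is row $f$ of $U^\top\Xi$. Conditioning on less can only decrease its second moment. Therefore

$$n\,\mathbb E\big\|\mathbb E[Z\mid W,I,O_0,\dots,O_N]\big\|^2\le\mathbb E\big[\|U\|^2\|\Xi\|_F^2\big]\le6K\tau(rNH+H_0).\qquad∎$$

## Appendix D: Proofs of Theorem 1 and Corollary 2

We perturb the stream in a direction that depends on the stragglers. The perturbation moves $G_T$, but any one device sees little of it on average.

**The stream.** Put $\beta_0=\beta/(1+D^{-1/2})$ and $a=1+\sqrt D$. Let $\pi$ be the density proportional to $(1-\|z\|^2/\beta_0^2)_+^a$. Under $\pi$, the variable $\|z\|^2/\beta_0^2$ has law $\mathrm{Beta}(D/2,a+1)$. A Beta integral gives

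$$\mathbb E(\partial_j\ln\pi)^2=\frac{a(D+2a)}{(a-1)\beta_0^2}\le\frac{\kappa D}{\beta^2}. \tag{6}$$

Let $\pi_0$ be a rescaling of $\pi$ to a ball of radius at most $\beta-\beta_0$. Draw all $\mu_k\sim\pi_0$ and $z_k^t\sim\pi$ independently, and set $x_k^t=\mu_k+z_k^t$. Different subsets are independent and centered, so the stream is admissible.

**The direction.** Define

$$c_k=\frac{\beta^2}{qd_k},\qquad u_k=\frac{\sigma^2}{qd_k},\qquad \bar v_k=u_k+pc_k,$$

$$\zeta_k^t=-c_k\sum_{i\in\mathcal N_k}(I_i^t-q),\qquad v_k^t=\bar v_k+\zeta_k^t .$$

Then $\sum_k\bar v_k=V_\sigma$ and $\sum_k\mathbb E(\zeta_k^t)^2=\beta^2V_0$.

Let $\mathbf v_i$ list the $v_k^t$ over the pairs $(k,t)$ that device $i$ observes. For such a pair,

$$v_k^t=u_k-c_k\sum_{i'\in\mathcal N_k\setminus\{i\}}(I_{i'}^t-q).$$

Write accordingly $\mathbf v_i=\mathbf u_i+\tilde{\mathbf v}_i$, and put $\alpha_i=\sum_{k\in\mathcal S_i}c_k^2d_k$.

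Given $I_i$, the vector $\tilde{\mathbf v}_i$ is a linear image of the other devices' centered indicators. The map is block diagonal in $t$, and each block has squared Frobenius norm at most $\alpha_i$. Thus $\tilde{\mathbf v}_i$ is centered, with covariance at most $pq\alpha_i\,\mathrm{Id}$. By Hoeffding's lemma, it satisfies the hypothesis of Lemma 1 with $\varsigma^2=\alpha_i/4$. Moreover,

$$\sum_i\mathbb E\|\mathbf u_i\|^2=T\sigma^2(V_\sigma-V_0),\qquad\sum_i\alpha_i=\frac{M\beta^4}{q^2}. \tag{7}$$

**The noise given the messages.** Let $\mathbf w_i$ collect the noise in the observations of device $i$, and let $\mathbf w_{i,j}$ be its part in coordinate $j$. Let $\mathcal G$ be generated by $(R,I,\mu,z)$ and all messages.

Fix $(R,I,\mu,z)$. A sequence of messages determines all the feedback. It occurs exactly when each $\mathbf w_i$ lies in the set $E_i$ on which device $i$, given that feedback, sends those messages. So, given $\mathcal G$, the $\mathbf w_i$ are independent Gaussian vectors conditioned on the sets $E_i$. The set $E_i$ is determined by $(R,\mu,z,I_i,\mathbf w_i)$ and the feedback to device $i$.

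The divergence of this conditional law from the standard Gaussian law $\mathsf P$ is $-\ln\mathsf P(E_i)$. The same description holds for each initial segment of the messages. Hence $\mathsf P(E_i)$ is the product over $t$ of the probabilities of device $i$'s messages, given $(R,I,\mu,z)$ and the messages of earlier iterations. The expected divergence is thus a sum of conditional entropies, and Assumption 1 bounds it by $qTB\ln2$. Divergence from a product law is superadditive, so

$$\frac1D\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\mathbf w_{i,j}\mid\mathcal G)\,\|\,\mathsf N(0,\mathrm{Id})\big)\le qTb\ln2. \tag{8}$$

**Integration by parts.** Given $I$, consider the joint density of $(\mu,z,y)$. Shift coordinate $j$ of $\mu_k$ at speed $\bar v_k$ and that of $z_k^t$ at speed $\zeta_k^t$, keeping $y$ fixed. The logarithmic derivative of the density is

$$\Lambda_j=\sum_k\bar v_k\,\partial_j\ln\pi_0(\mu_k)+\sum_{k,t}\zeta_k^t\,\partial_j\ln\pi(z_k^t)+\frac{\sqrt D}\sigma\sum_i\langle\mathbf v_i,\mathbf w_{i,j}\rangle .$$

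Let $\varepsilon=G_T-\hat G_T$, which we may assume is square integrable. The estimate is a function of $(R,I,y)$. The density is continuously differentiable and compactly supported in $(\mu,z)$. Integration by parts gives

$$\mathbb E[\varepsilon_j\Lambda_j]=-\mathbb E\sum_{k,t}v_k^t=-TV_\sigma .$$

Since $\varepsilon$ is $\mathcal G$-measurable, we may replace $\Lambda_j$ by $\mathbb E[\Lambda_j\mid\mathcal G]$. The summands of $\Lambda_j$ are uncorrelated. They remain so after this replacement, because the first two sums are $\mathcal G$-measurable and the $\mathbf w_i$ are conditionally independent. Put

$$\xi_{i,j}=\mathbb E[\mathbf w_{i,j}\mid\mathcal G],\qquad\Gamma=\frac1D\sum_{i,j}\mathbb E\langle\mathbf v_i,\xi_{i,j}\rangle^2 .$$

By (6),

$$\sum_j\mathbb E\big(\mathbb E[\Lambda_j\mid\mathcal G]\big)^2\le C_1+D^2\big(\kappa TV_0+\Gamma/\sigma^2\big),$$

where $C_1$ does not depend on $T$. The Cauchy–Schwarz inequality yields

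$$\frac{\mathbb E\|\varepsilon\|^2}T\ge\frac{V_\sigma^2}{\kappa V_0+\Gamma/(T\sigma^2)+o(1)}. \tag{9}$$

**Part (a).** Without feedback, $\xi_{i,j}$ is a function of $(R,\mu,z,I_i,\mathbf w_i)$. These variables are independent of the other devices' indicators. Hence

$$\mathbb E\langle\mathbf v_i,\xi_{i,j}\rangle^2=\mathbb E\langle\mathbf u_i,\xi_{i,j}\rangle^2+\mathbb E\langle\tilde{\mathbf v}_i,\xi_{i,j}\rangle^2\le\mathbb E\|\mathbf u_i\|^2+pq\alpha_i\,\mathbb E\|\xi_{i,j}\|^2,$$

where Jensen's inequality bounds the first term. By (4), (7) and (8),

$$\Gamma\le T\sigma^2(V_\sigma-V_0)+(2\ln2)\,pM\beta^4bT .$$

Substituting into (9) proves (a).

**Part (b).** Let $\Sigma_{i,j}=\operatorname{Cov}(\mathbf w_{i,j}\mid\mathcal G)$, and define

$$P_i=\frac1D\sum_j(\mathrm{Id}-\Sigma_{i,j})_+,$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. Then $0\preceq P_i\preceq\mathrm{Id}$. The law of total variance gives

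$$\mathbb E\langle\mathbf v_i,\xi_{i,j}\rangle^2=\mathbb E\,\mathbf v_i^\top(\mathrm{Id}-\Sigma_{i,j})\mathbf v_i,\qquad\text{so}\qquad\Gamma\le\sum_i\mathbb E\,\mathbf v_i^\top P_i\mathbf v_i .$$

Consider a law whose covariance has eigenvalues $\lambda_m$. By the maximum-entropy property of Gaussians, its divergence from the standard Gaussian is at least

$$\frac12\sum_m(\lambda_m-1-\ln\lambda_m)\ge\frac14\sum_m(1-\lambda_m)_+^2 .$$

With (8) and convexity, this gives $\mathbb E\|P_i\|_F^2\le3Tb$. The matrix $P_i$ has at most $MT$ rows, so $\mathbb E\operatorname{tr}P_i\le T\sqrt{3Mb}$.

Given $(R,\mu,z,I_i,\mathbf w_i)$, the matrix $P_i$ is determined by the feedback to device $i$. It therefore takes at most $2^{\rho T}$ values. Applying Lemma 1 conditionally,

$$\mathbb E\,\tilde{\mathbf v}_i^\top P_i\tilde{\mathbf v}_i\le\frac{\alpha_i}4\big(2T\sqrt{3Mb}+4\rho T\ln2\big)\le\alpha_iT\big(\sqrt{Mb}+\rho\big).$$

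The triangle inequality and (7) now give

$$\frac{\Gamma}{T\sigma^2}\le\big(\sqrt{V_\sigma-V_0}+\sqrt\Delta\big)^2.$$

Substituting into (9) proves (b). ∎

**Proof of Corollary 2.** Use the stream

$$x_k^t=\mu_k+z_k^t-\frac1M\sum_lz_l^t .$$

It has the stated properties if the support of $\pi_0$ is small enough. With the same $c_k$ and $u_k$, take

$$\zeta_k^t=-c_k\sum_{i=1}^N\Big(\mathbf 1\{i\in\mathcal N_k\}-\frac dN\Big)(I_i^t-q),\qquad\bar v_k=u_k+pc_k\Big(1-\frac dN\Big).$$

Equal loads give $\sum_k\zeta_k^t=0$, so the shift still moves $x_k^t$ at speed $v_k^t=\bar v_k+\zeta_k^t$. Now

$$\sum_k\mathbb E(\zeta_k^t)^2=\frac{p\beta^4\vartheta}{q},\qquad\sum_k\bar v_k=\frac{p\beta^2\vartheta+\sigma^2M/d}{q}.$$

On a pair observed by device $i$, the mean of $v_k^t$ given $I_i$ is still $u_k$. The coefficients of $\zeta_k^t$ have squared norm $c_k^2d(1-d/N)\le c_k^2d$, so the same $\alpha_i$ can be used. The proof above applies with $V_0$ replaced by $p\beta^2\vartheta/q$ and $V_\sigma$ by $\sum_k\bar v_k$. ∎

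## Appendix E: Proof of Theorem 2

We begin with part (a). Put $n=r^{h+1}$, $\tau=\lceil n\ln n\rceil$ and $a=\sqrt\tau$.

**The stream.** Form $\lfloor T/\tau\rfloor$ consecutive blocks of length $\tau$, and let the stream be zero afterwards. Independently for each block and each $(k,j)$, draw $\mu_{k,j}$ with $(1+\mu_{k,j})/2\sim\mathrm{Beta}(a,a)$. Within the block, draw independent signs $X_{k,j}^t$ with mean $\mu_{k,j}$. The stream $x_k^t=\beta X_k^t/\sqrt D$ is admissible. Write

$$Y_{k,j}^t=X_{k,j}^t-\mu_{k,j},\qquad\nu=\mathbb E(1-\mu_{k,j}^2)=\frac{2a}{2a+1}.$$

**Reduction to one block.** Reveal to the server the device memories at all block boundaries. Fix $R$ and the indicators. Prescribing the messages and these memories then imposes a separate condition on the signs of each block. The blocks therefore remain independent given the server's information. The mean squared error is at least the sum of the expected conditional variances of the block sums.

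Fix a block. Let $O_0=\sum_{k,t}X_k^t$, and let $O_i$ consist of the messages of device $i$ in the block and its final memory. The conditional mean of $O_0$ depends only on $R$, the initial memories, the block's indicators $I$, and $O_1,\dots,O_N$. Let $\varepsilon$ be $O_0$ minus this conditional mean. Let $W$ consist of $R$, the initial memories and $\mu$.

**Two identities.** The estimate does not depend on signs that no device observes. Hence

$$\mathbb E\Big[\varepsilon_jY_{k,j}^t\prod_{i\in\mathcal N_k}\frac{1-I_i^t}p\Big]=\nu. \tag{10}$$

Next, $\varepsilon$ depends on $\mu$ only through $X$. Beta conjugacy gives $\mathbb E[\mu_{k,j}\mid X]=\sum_tX_{k,j}^t/(\tau+2a)$, so

$$\mathbb E\Big[\varepsilon_j\Big(\sum_tY_{k,j}^t-2a\mu_{k,j}\Big)\Big]=0. \tag{11}$$

**Splitting by degree.** The variables $(q-I_i^t)/p$ are independent and centered, with variance $q/p$. Expand

$$\prod_{i\in\mathcal N_k}\frac{1-I_i^t}p=\prod_{i\in\mathcal N_k}\Big(1+\frac{q-I_i^t}p\Big)=1+\lambda_k(I^t)+\psi_k(I^t).$$

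Here $\lambda_k$ collects the products of between $1$ and $h$ of these variables, and $\psi_k$ collects the longer products. Then $\mathbb E\lambda_k^2=\Psi_h(d_k)$, and $\psi_k$ has mean zero given any $h$ or fewer indicators.

Put $\omega_k=1/\Psi_h(d_k)$ and $\Omega=\sum_k\omega_k$, and define

$$\Lambda_j=\sum_k\omega_k\Big(2a\mu_{k,j}+\sum_t\lambda_k(I^t)Y_{k,j}^t\Big),\qquad Z_j=\sum_{k,t}\omega_k\psi_k(I^t)Y_{k,j}^t .$$

Multiply (10) by $\omega_k$, sum over $k,t,j$, and use (11). This gives

$$\mathbb E\langle\varepsilon,\Lambda+Z\rangle=\tau D\nu\Omega .$$

The terms of $\Lambda_j$ are uncorrelated, and $\mathbb E(2a\mu_{k,j})^2=2a\nu$. Hence

$$\mathbb E\|\Lambda\|^2=D\nu\Big(\tau\Omega+2a\sum_k\omega_k^2\Big).$$

The vector $\varepsilon$ is a function of $(W,I,O_0,\dots,O_N)$, so we may replace $Z$ by its conditional mean given these variables. Write $\tau D\eta^2$ for the second moment of that conditional mean. The Cauchy–Schwarz inequality gives

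$$\frac{\mathbb E\|\varepsilon\|^2}{\tau D}\ge\frac{\nu^2\Omega^2}{\Big(\sqrt{\Omega+2\tau^{-1/2}\sum_k\omega_k^2}+\eta\Big)^2}. \tag{12}$$

**Applying Lemma 2.** There is no feedback, so $O_i$ is a function of $(W,Y,I_i)$. Lemma 2 applies with

$$\chi_k=\omega_k\psi_k,\qquad H=(\tau B+Q)\ln2,\qquad H_0=D\ln(M\tau+1),$$

and with $K$ depending only on $N,M,p,h$. It yields

$$\eta^2\le\frac{6K}{n}\big(rN(\tau b+s)+\ln(M\tau+1)\big)\le C'\big(b\,r\ln r+s/r^h\big),$$

where $C'$ depends only on the same parameters. Also $1-\nu\le\tau^{-1/2}\le r^{-h/2}$. The right side of (12) is therefore at least

$$\Omega\Big(1-C\sqrt{b\,r\ln r+s/r^h}\Big).$$

Each block contributes $(\beta^2/D)\,\mathbb E\|\varepsilon\|^2$ to the error. Summing over the blocks proves the bound in (a).

Now suppose that $\epsilon_D=b\,s^{1/h}\ln D\to0$. By Bertrand's postulate, choose a prime $r$ of order $s^{1/h}/\sqrt{\epsilon_D}$. Then $r\to\infty$ and $s/r^h\to0$. Since $b\ge1/D$, we have $r=O(D)$, so $b\,r\ln r=O(\sqrt{\epsilon_D})$. This completes (a).

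**Part (b).** Use a single block of length $\tau=T$, and put $\varepsilon=\sqrt D\,(G_T-\hat G_T)/\beta$. Identities (10) and (11) hold for every scheme with finite error, with or without feedback. Take $h=N$. Then $\psi_k=0$, $\eta=0$ and $\Psi_N(d_k)=p^{-d_k}-1$. Letting $T\to\infty$ in (12) proves (b). ∎

## Appendix F: Proof of Corollary 3

We use the virtual iterates of [7], [1], namely $\tilde\theta^t=\theta^t-\sum_ie_i^t$. They satisfy

$$\tilde\theta^{t+1}=\tilde\theta^t-\gamma\sum_iJ_i^tg_i^t .$$

Condition on the batches, and let $\Phi_m^t$ be the sum of the gradients in batch $m$. The deviations $\Phi_m^t-(\ell/M)\nabla F(\theta^t)$ sum to zero and have norm at most $\ell\beta$. Therefore

$$\sum_m\|\Phi_m^t\|^2\le M\ell\beta^2+\|\nabla F(\theta^t)\|^2. \tag{13}$$

Given the past, $\sum_iJ_i^tg_i^t$ has mean $\nabla F(\theta^t)$ and variance $\frac{p^d}{1-p^d}\sum_m\|\Phi_m^t\|^2$. Smoothness gives

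$$\begin{aligned}\mathbb EF(\tilde\theta^{t+1})\le{}&\mathbb EF(\tilde\theta^t)-\frac\gamma2\mathbb E\|\nabla F(\theta^t)\|^2+\frac{\gamma L^2}2\mathbb E\Big\|\sum_ie_i^t\Big\|^2\\&+\frac{L\gamma^2}2\mathbb E\Big[\|\nabla F(\theta^t)\|^2+\frac{p^d}{1-p^d}\sum_m\|\Phi_m^t\|^2\Big].\end{aligned} \tag{14}$$

Define $g_i^t$ by the same formula when device $i$ straggles. Each device is acknowledged with probability $(1-p^d)/d$, independently of the past. In that event, Young's inequality bounds the conditional mean of $\|e_i^{t+1}\|^2$ by

$$\sqrt\delta\,\|e_i^t\|^2+\frac{\delta\gamma^2}{1-\sqrt\delta}\|g_i^t\|^2 .$$

Otherwise the error vector is unchanged. Summing over $t$ gives

$$\sum_t\mathbb E\|e_i^t\|^2\le\frac{\delta\gamma^2}{(1-\sqrt\delta)^2}\sum_t\mathbb E\|g_i^t\|^2 .$$

Insert this and (13) into (14), sum over $t$, and divide by $\gamma T/2$:

$$\big(1-O(\gamma)\big)\frac1T\sum_t\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{2(F(\theta^1)-F^*)}{\gamma T}+\frac{\gamma LM\ell\beta^2p^d}{1-p^d}+O(\gamma^2).$$

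Setting $\gamma=\phi/\sqrt T$ proves the claim. ∎
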